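# Interruptible perfect sampling without storing the trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fill's rejection algorithm samples exactly from the stationary distribution of a monotone Markov chain and can be interrupted without bias, but it must read a long trajectory backward. For the random-site Gibbs sampler of an attractive spin system with $n$ sites and mixing time $\tau$, its low-memory version has expected time $O(\tau\log\tau)$ and expected space $O(n\log\tau)$.

We remove both logarithms whenever the all-minus configuration has probability at least $e^{-O(n)}$: the expected time is $O(\tau)$ and the expected space is $O(n)$ bits. This covers the ferromagnetic Ising model in a bounded field, on any graph and at any temperature, and the uniform distribution on the order ideals of any poset. For an arbitrary attractive system we reduce both logarithms to $\log\log n$, or remove either one while reducing the other to $(\log n)^{\varepsilon}$.

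As in Fill's comparison of algorithms, $\tau$ is taken to be polynomial in $n$, a site update has unit cost, and the random numbers can be reread, either from a read-only tape or from an idealized seeded generator.

## 1. Overview

A perfect sampler is *interruptible* if its output is independent of its running time, so that abandoning a long run causes no bias. Fill [4] constructed such a sampler for monotone chains. It runs the chain forward and then inspects the trajectory in reverse order. If the trajectory is stored, the expected number of transitions is $O(\tau)$ ([4], Theorem 8.1). For attractive spin systems, recomputing the trajectory from checkpoints gives expected time $O(\tau\log\tau)$ and expected space $O(n\log\tau)$ ([4], Theorem 10.2).

We simulate the chain so that each transition can be undone in constant time, with the help of a register that stays short. Its length is governed by

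$$
\lambda:=1+\min\Big\{\frac1n\lg\frac1{\pi(\hat0)},\ \sum_{j\ge0}\delta(2^jn)\Big\}. \tag{1.1}
$$

Here $\pi$ is the target distribution and $\hat0$ is the all-minus configuration. The quantity $\delta(s)$ is the amount by which the expected fraction of plus spins, $s$ steps after a start at $\hat0$, falls short of its stationary value. For polynomial $\tau$, and in the cost model of Section 2.2, we prove the following.

1. There is an interruptible perfect sampler with expected time $O(\tau)$ and expected space $O(\lambda n)$ (Theorem 5.2). For the zero-field Ising model and for order ideals, $\lambda\le2$.
2. For each integer $1\le r\le n$ there is one with expected time $O(r\tau)$ and expected space $O(cn)$, where $c\ge1$ is any integer with $\binom{c+r}{r}\ge\lambda$ (Theorem 6.2).
3. Always $\lambda\le3+\lg(\tau/n)$. Hence both bounds of Fill's Theorem 10.2 are improved simultaneously for every attractive system (Corollary 6.4).

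Theorem 4.1 gives a related space bound for general monotone chains with explicit sparse transitions.

The best tradeoff that we can extract from earlier work combines [4] with Griewank's checkpoint schedules [8]. It has the form of item 2 with $\tau/n$ in place of $\lambda$. The extension of Fill's algorithm in [6] refers back to [4] for storage. Coupling from the past [14] and its read-once form [17] use space $O(n)$, but they are not interruptible, and Section 7.1 shows that they can need time of order $\tau\log n$. The samplers of [3, 5] can run in linear time, under restrictions such as weak interactions or spatial mixing. The general reduction of [7] multiplies the mixing time by at least the logarithm of the number of states.

The reversible transition of Section 3 is built from known ideas. Neal [13] (see also Murray and Elliott [12]) made MCMC updates invertible by carrying an auxiliary variable and shifting it randomly. For uniform targets with rational transition probabilities his construction is already exact in integer arithmetic. For general targets it uses real variables, and he notes that round-off may destroy invertibility. Decoding with a forward kernel and encoding with a reverse kernel is bits-back coding [9, 15, 16]. Our register is a variant of the coders in [2, 18], and a similar buffer is used in [11] to reverse gradient descent. Our contributions are an exact constant-time version for arbitrary transition probabilities, the bounds on the register, and their consequences for perfect sampling.

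*Notation.* We write $\lg$ for $\log_2$ and $[m]$ for $\{0,\dots,m-1\}$. Space is measured in bits, at its peak over a run.

## 2. Background

### 2.1. Chains

For a finite ergodic transition matrix $\mathbf P$ with stationary distribution $\pi$, let

$$
\operatorname{sep}(t):=\max_{x,y}\Big[1-\frac{\mathbf P^t(x,y)}{\pi(y)}\Big],\qquad \tau:=\min\{t>0:\operatorname{sep}(t)\le e^{-1}\}.
$$

Thus $\tau$ is the parameter $\tau_1^{(1)}$ of [4]. Separation is submultiplicative, so $\operatorname{sep}(t)\le e^{-\lfloor t/\tau\rfloor}$. For reversible chains, $\tau$ is within a constant factor of the variation mixing time ([4], Lemma 11.1).

Let $V$ be a set of $n\ge2$ sites. Let $\pi$ be a distribution on $\{-1,+1\}^V$ whose support $\mathscr S$ contains the constant configurations $\hat0$ and $\hat1$. For $x\in\mathscr S$, let $p_v(x)$ be the conditional probability of spin $+1$ at $v$ given the other spins of $x$. The system is *attractive* if each $p_v$ is increasing in the coordinatewise order.

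For $u\in[0,1)$, let $f_v(x,u)$ be $x$ with the spin at $v$ set to $+1$ if $u<p_v(x)$ and to $-1$ otherwise. For an attractive system this map is increasing in $x$. With uniform $u$ it defines a matrix $\mathbf P_v$ that is reversible with respect to $\pi$. As in [4], we call $\mathbf P=n^{-1}\sum_v\mathbf P_v$ an *RSU* (random site updating) *chain*, and we assume it ergodic on $\mathscr S$. Reaching $\hat1$ from $\hat0$ takes at least $n$ steps, so $\tau\ge n$.

If $N(x)$ is the number of plus spins in $x$, the function in (1.1) is

$$
\delta(s):=n^{-1}\big[E_\pi N-E\big(N(X_s)\mid X_0=\hat0\big)\big].
$$

Sections 3 and 4 apply to a wider class of chains.

**Definition 2.1.** An ergodic chain whose states are $n$-bit strings is *$d$-sparse* if it is given as $\mathbf P=|V|^{-1}\sum_{v\in V}\mathbf P_v$, for a finite label set $V$, with the following properties. Each $\mathbf P_v$ preserves $\pi$. Each row of $\mathbf P_v$, and of its reversal $\tilde{\mathbf P}_v(y,x):=\pi(x)\mathbf P_v(x,y)/\pi(y)$, has at most $d$ nonzero entries. These entries can be listed in a fixed order at unit cost each.

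An RSU chain is $2$-sparse.

### 2.2. Time, space and randomness

Randomness comes in independent *cells* $(v_s,U_s,W_s)$, $s\ge1$. The three entries are independent and uniform on $V$, $[0,1)$ and $[0,1)$. We consider the two sources of [4], Sections 6.2 and 11.2.

- *Tape.* The cells are truly random and lie on a read-only tape, whose head moves one cell in either direction in unit time. Only read/write memory is counted.
- *Seeded generator.* Each cell is computed in unit time from a seed, and each seed from its predecessor. Seeds have $O(\sqrt n)$ bits, and all memory is counted. As in [4], the analysis treats the generated numbers as truly random.

We use the tape until Section 6.3.

Unit cost is charged for evaluating $p_v(x)$ and for arithmetic, including rounding, on probabilities and uniform numbers. Only $O(1)$ such real numbers are needed within a step, none is kept afterward, and they are not counted as space. In a run of length $t$, operations on integers of $O(\log(n+d+t))$ bits also have unit cost. For interruptibility, every step is padded to the same duration, as in [4], Section 7.3.

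## 3. A transition that can be undone

### 3.1. The register

The register holds a dyadic rational $\zeta\in[1,2)$, and is *empty* when $\zeta=1$. Its length $|\zeta|$ is the number of binary digits after the point, up to the last 1. The digits are kept on a stack with the most significant on top.

Fix a precision $b\ge2$ and an integer $m\ge1$. Write $2^b\zeta=h+\xi$ with $h$ an integer and $0\le\xi<1$. The map

$$
(\zeta,i)\longmapsto g:=hm+i+\xi,\qquad i\in[m],
$$

is a bijection onto the dyadic rationals in $[2^bm,2^{b+1}m)$. The relation $g=2^\ell\zeta'$, with $\ell$ an integer, puts these in bijection with the dyadic rationals $\zeta'\in[1,2)$.

Let $\mathrm{Push}(i,m)$ replace $\zeta$ by $\zeta'$. Let $\mathrm{Pop}(m)$ replace $\zeta'$ by $\zeta$ and return $i$. Both operations are defined for every content of the register, and each undoes the other. They touch only the top $O(b+\log m)$ digits.

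Put $\Phi(\zeta):=|\zeta|+\lg\zeta$ and $\eta_b:=\lg(1+2^{-b})$.

**Lemma 3.1.** *For $\mathrm{Push}(i,m)$ and $\mathrm{Pop}(m)$, respectively,*

$$
\Phi_{\rm new}\le\max\{\Phi_{\rm old}+\eta_b,\ b+1\}+\lg m,\qquad 
\Phi_{\rm new}\le\max\{\Phi_{\rm old}-\lg m+\eta_b,\ b+1\}.
$$

*Proof.* Suppose $\xi\ne0$. Then $|\zeta'|-\ell=|\zeta|-b$, so

$$
\Phi(\zeta')-\Phi(\zeta)-\lg m=\lg\frac{g}{m(h+\xi)}.
$$

Numerator and denominator both lie in $[hm,(h+1)m)$, and $h\ge2^b$. The right side therefore has absolute value at most $\eta_b$. If $\xi=0$, then $\Phi(\zeta)\le b+1$ and $\Phi(\zeta')\le\lg g\le b+1+\lg m$. □

### 3.2. Forward and backward steps

Let $\mathbf P$ be $d$-sparse. At step $s$ we use

$$
M=M_s:=d\lceil s/n\rceil^2,\qquad b=b_s:=\lceil\lg M_s\rceil+2.
$$

Since $\sum_{k\ge1}k^{-2}<2$,

$$
\sum_{s\ge1}\lg\Big(1+\frac d{M_s}\Big)\le\frac1{\ln2}\sum_{s\ge1}\frac d{M_s}\le3n. \tag{3.1}
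$$

Write $v=v_s$. For each $x$, divide $[0,1)$ into consecutive half-open intervals $I(x,y)$ of lengths $\mathbf P_v(x,y)$. For each $y$, lay out consecutive blocks of integers $B(y,x)$, starting at $0$, of sizes $\lceil M\tilde{\mathbf P}_v(y,x)\rceil$. These blocks fit inside $[M+d]$. Let $G:=\{U_s+j/M \bmod 1:j\in[M]\}$.

**Forward$(s)$**, from state $x$:

1. Set $w\leftarrow\mathrm{Pop}(M)$ and $u_s\leftarrow U_s+w/M\bmod1$. Find $y$ with $u_s\in I(x,y)$.
2. Let $k:=|G\cap I(x,y)|$, and let $i\in[k]$ be the rank of $u_s$ in this set. Do $\mathrm{Push}(i,k)$.
3. Let $k':=|B(y,x)|$, and set $i'\leftarrow\mathrm{Pop}(k')$.
4. Do $\mathrm{Push}(\min B(y,x)+i',\,M+d)$ and move to $y$.

**Backward$(s)$**, from state $y$:

1. Do $\mathrm{Pop}(M+d)$. The result lies in a unique block $B(y,x)$, which reveals $x$, $k'$ and $i'$.
2. Do $\mathrm{Push}(i',k')$.
3. Compute $k=|G\cap I(x,y)|$ and set $i\leftarrow\mathrm{Pop}(k)$. This reveals $u_s$, and hence $w$.
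4. Do $\mathrm{Push}(w,M)$ and move to $x$.

The set $G$ is a grid of spacing $1/M$, so counts and ranks in it are found by rounding. Each procedure takes time $O(d)$.

**Lemma 3.2.** *Backward$(s)$ restores the state and register that preceded Forward$(s)$. In a run of forward steps, the triples $(v_s,u_s,W_s)$ are independent and distributed as cells, so the states form a $\mathbf P$-chain $(X_s)$. The statement about laws remains true if the register is emptied between steps by a rule depending only on earlier cells.*

*Proof.* The backward procedure inverts the four register operations in reverse order. The integer $w$ is determined by the cells before $s$. Given those cells, $(v_s,u_s,W_s)$ is a fresh cell whose second entry has been rotated by a constant. □

The rounding thus affects the length of the register, but not the law of the chain.

### 3.3. The length of the register

Start from a fixed state $X_0$ and an empty register. Let $\zeta_s$ be the register after step $s$, and define

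$$
\gamma_s:=\lg\frac{\lceil M_s\mathbf P_{v_s}(X_{s-1},X_s)\rceil}{\lceil M_s\tilde{\mathbf P}_{v_s}(X_s,X_{s-1})\rceil},\qquad \Gamma_s:=\sum_{j=1}^s\gamma_j.
$$

Note that $|\gamma_s|\le\lg M_s$.

**Lemma 3.3.** *Suppose the register is empty at time $a$, and steps $a+1,\dots,s$ are then made without emptying it. Then*

$$
|\zeta_s|\le3b_s+6n+\max_{a\le q\le s}(\Gamma_s-\Gamma_q).
$$

*Proof.* Four applications of Lemma 3.1 give

$$
\Phi(\zeta_s)\le\max\Big\{\Phi(\zeta_{s-1})+\lg\frac k{k'}+\lg\Big(1+\frac dM\Big)+4\eta_b,\ \ b+1+3\eta_b+\lg k+\lg(M+d)\Big\}.
$$

We have $k\le M\le2^{b-2}$, $M+d\le2^{b-1}$ and $3\eta_b<1$, so the second entry is at most $3b$.

A half-open interval of length $p$ contains at most $\lceil Mp\rceil$ points of $G$, so $\lg(k/k')\le\gamma_s$. Also $4\eta_b\le1/(M\ln2)$. By (3.1), the last two terms of the first entry sum to at most $6n$ over all steps. Now iterate from $\Phi=0$ at time $a$, using that $b_s$ is nondecreasing. □

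Within a step the register needs only $O(b_s)$ further digits.

The next lemma shows that $\Gamma$ never falls far, and that its rise is controlled by the initial state. Part (a) is a fluctuation inequality of the kind familiar in statistical mechanics (see, e.g., [1]).

**Lemma 3.4.** (a) *The nonnegative variable*

$$
D:=\sup_{0\le q\le s}\,[\Gamma_q-\Gamma_s-3\lg(s+1)]
$$

*satisfies $E2^D\le2^{4n+1}$.*

(b) *There is a variable $H\ge0$ with $E2^H\le2^{3n}$ such that $\Gamma_t\le\lg(1/\pi(X_0))+H$ for all $t$.*

*Proof.* (a) For a transition from $x$ to $y$ at step $j$, with label $v$,

$$
\mathbf P_v(x,y)\,2^{-\gamma_j}\le\lceil M_j\tilde{\mathbf P}_v(y,x)\rceil/M_j.
$$

The sum of the right side over $x$ is at most $1+d/M_j$. Condition on the labels and write $E2^{\Gamma_q-\Gamma_s}$ as a sum over paths $x_q,\dots,x_s$. Bound the probability of $X_q=x_q$ by 1, and sum over $x_q,x_{q+1},\dots,x_s$ in that order. The last sum has at most $2^n$ terms, so (3.1) gives $E2^{\Gamma_q-\Gamma_s}\le2^{4n}$. Hence

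$$
E2^D\le2^{4n}\sum_{s\ge0}(s+1)^{-2}\le2^{4n+1}.
$$

(b) Let

$$
H:=\sum_{s\ge1}\lg\Big(1+\frac1{M_s\mathbf P_{v_s}(X_{s-1},X_s)}\Big).
$$

Since $\mathbf P_v(x,y)/\tilde{\mathbf P}_v(y,x)=\pi(y)/\pi(x)$, the increment $\gamma_s$ is at most $\lg[\pi(X_s)/\pi(X_{s-1})]$ plus the $s$th term of $H$. Summing gives the bound on $\Gamma_t$. Given the past, the $s$th factor of $2^H$ has mean at most $1+d/M_s$. Now use (3.1) and monotone convergence. □

By Jensen's inequality, $ED\le4n+1$ and $EH\le3n$. For $q\le s\le t$ we have

$$
\Gamma_s-\Gamma_q=\Gamma_t+(\Gamma_s-\Gamma_t)+(\Gamma_0-\Gamma_q)\le\Gamma_t+2D+6\lg(t+1).
$$

Thus, if the register is never emptied, Lemma 3.3 gives for all $t\ge1$ simultaneously

$$
\max_{s\le t}|\zeta_s|\le\Gamma_t+2D+6n+O(\log(2dt)). \tag{3.2}
$$

## 4. The general monotone setting

We recall the algorithm of [4], Section 7.2. The state space is partially ordered, with least element $\hat0$ and greatest element $\hat1$. The reversal $\tilde{\mathbf P}$ is stochastically monotone, and one can sample from upward kernels that couple its rows.

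Independently for $t=1,2,4,\dots$, the algorithm runs $\mathbf P$ for $t$ steps from $\hat0$. It then reads $X_t,X_{t-1},\dots,X_0$ once, updating one further state by one upward-kernel draw per step. That state starts at $\hat1$, and if it ends at $\hat0$ the algorithm outputs $X_t$. The output has law $\pi$ and is independent of the total number $F$ of forward transitions, and $EF=O(\tau)$ ([4], Section 7.3 and Theorem 8.1).

**Theorem 4.1.** *If in addition $\mathbf P$ is $d$-sparse, this algorithm can be run from a tape with $F$ forward steps, $F$ backward steps and $F$ upward-kernel draws. Apart from the workspace for one such draw, its expected space is*

$$
\lg(1/\pi(\hat0))+O(n+\log(d\tau)).
$$

*Proof.* Give each round its own stretch of tape. Generate the trajectory by Forward, save $X_t$, and recover the earlier states by Backward. By Lemma 3.2 the law of the algorithm is unchanged. Besides the register, it keeps $O(1)$ states and counters.

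Let $\Xi_i$ be the value of $H+2D$ in round $i$, with the sum and supremum restricted to the steps of that round. Hölder's inequality and Lemma 3.4 give

$$
E2^{\Xi_i/3}\le(E2^H)^{1/3}(E2^D)^{2/3}\le2^{5n}.
$$

Hence $\Xi:=\sup_i(\Xi_i-6\lg i)$ satisfies $E2^{\Xi/3}\le2^{5n+1}$, and so $E\Xi=O(n)$. There are at most $F$ rounds, each of length at most $F$. By (3.2) and Lemma 3.4(b), the length of the register never exceeds

$$
\lg(1/\pi(\hat0))+\Xi+6n+O(\log(2dF)).
$$

Finally, $E\log F\le\log EF$. □

## 5. An algorithm for RSU chains

### 5.1. Algorithm UNDO

When $\pi(\hat0)$ is very small, Theorem 4.1 is weak. To do better we let all rounds share one trajectory, a possibility developed in [4], Section 9, and in [6], Algorithm 3.1.

With $p=p_{v_s}(X_s)$, put

$$
\hat U_s:=\begin{cases}pW_s,&\text{if }X_{s-1}(v_s)=+1,\\ p+(1-p)W_s,&\text{otherwise.}\end{cases}
$$

Given the trajectory and the labels, these variables are independent. Each $\hat U_s$ is uniform on $\{u:f_{v_s}(X_s,u)=X_{s-1}\}$, an interval of length $\mathbf P_{v_s}(X_s,X_{s-1})$.

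**Algorithm UNDO.** For $t=n,2n,4n,\dots$, always using cells $1,\dots,t$:

1. Start at $\hat0$ with an empty register. Do Forward$(1),\dots,$ Forward$(t)$, and save $z\leftarrow X_t$.
2. Set $y\leftarrow\hat1$. For $s=t,\dots,1$, do Backward$(s)$, compute $\hat U_s$, and set $y\leftarrow f_{v_s}(y,\hat U_s)$.
3. If $y=\hat0$, output $z$ and stop.

Let $T$ be the last value of $t$. The running time is a function of $T$, and it is $O(T)$.

### 5.2. Proof of correctness

The argument is that of [4, 6], and we include it for completeness.

**Proposition 5.1.** *The output $X_T$ has law $\pi$ and is independent of $T$. For each fixed $k$, $ET^k=O(\tau^k)$.*

*Proof.* Fix $t\in\{n,2n,\dots\}$. For a sequence $\omega=(v_s,u_s)_{s\le t}$, put

$$
\Psi_s:=f_{v_1}(\cdot,u_1)\circ\dots\circ f_{v_s}(\cdot,u_s).
$$

Let $Q$ be the uniform law on such sequences, and let $\hat\omega=(v_s,\hat U_s)_{s\le t}$.

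Fix a path $\hat0=x_0,\dots,x_t=z$. On the event that $X$ follows this path, $\hat\omega$ lies in the set where $f_{v_s}(x_s,u_s)=x_{s-1}$ for all $s$. On that set, its subprobability law has $Q$-density

$$
\prod_{s=1}^t\frac{\mathbf P_{v_s}(x_{s-1},x_s)}{\mathbf P_{v_s}(x_s,x_{s-1})}=\frac{\pi(z)}{\pi(\hat0)}.
$$

As the path varies, these sets partition $\{\Psi_t(z)=\hat0\}$. Therefore, for measurable $A\subseteq\{\Psi_t\equiv\hat0\}$,

$$
P(\hat\omega\in A,\ X_t=z)=\pi(z)\,Q(A)/\pi(\hat0). \tag{5.1}
$$

A round of length $s$ accepts exactly when $\Psi_s(\hat1)=\hat0$ for $\hat\omega$. By monotonicity this forces $\Psi_{s'}\equiv\hat0$ for all $s'\ge s$. So (5.1) applies to the event $\{T=t\}$, which proves the first assertion.

It also applies to $\{T\le t\}$, with $A=\{\Psi_t(\hat1)=\hat0\}$, and gives

$$
P(T\le t)=\mathbf P^t(\hat1,\hat0)/\pi(\hat0)\ge1-e^{-\lfloor t/\tau\rfloor}.
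$$

Since $n\le\tau$, the moment bounds follow. □

### 5.3. Performance of Algorithm UNDO

**Theorem 5.2.** *For every RSU chain, Algorithm UNDO run from a tape is an interruptible perfect sampler. Its expected time is $O(\tau)$ and its expected space is $O(\lambda n+\log\tau)$, with absolute constants. Moreover, $\lambda\le3+\lg(\tau/n)$.*

The algorithm needs no knowledge of $\tau$ or $\lambda$. The key is the next lemma. Starting from $\hat0$, the net probability flow across every edge of the cube points upward, and its total over all edges and all times is at most $n$. The remaining flips cancel in expectation.

**Lemma 5.3.** $E\Gamma_T\le3\lambda n$.

*Proof.* Lemma 3.4(b) gives $E\Gamma_T\le\lg(1/\pi(\hat0))+3n$. It remains to show that

$$
E\Gamma_T\le n+2n\sum_{j\ge0}\delta(2^jn). \tag{5.2}
$$

As observed in [4], Section 7.3, the density

$$
\varphi_s(x):=\mathbf P^s(\hat0,x)/\pi(x)=\mathbf P^s(x,\hat0)/\pi(\hat0)
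$$

is decreasing in $x$. Write $x\lessdot y$ if $y$ is obtained from $x$ by raising one spin. For any antisymmetric function $g$, reversibility gives

$$
Eg(X_{s-1},X_s)=\sum_{x\lessdot y}\pi(x)\mathbf P(x,y)\,[\varphi_{s-1}(x)-\varphi_{s-1}(y)]\,g(x,y). \tag{5.3}
$$

The coefficients of $g$ are nonnegative. Taking $g(x,y)=N(y)-N(x)$ shows that they sum to $n[\delta(s-1)-\delta(s)]$.

Since $\tilde{\mathbf P}_v=\mathbf P_v$, the increment $\gamma_s$ vanishes when $X_s=X_{s-1}$. Otherwise the two states determine $v_s$. So $\gamma_s$ is an antisymmetric function of $(X_{s-1},X_s)$, and

$$
|\gamma_s|\le\lg M_s\le1+2\,\#\{j\ge0:2^jn<s\}.
$$

Insert this bound in (5.3) and sum over $s$. Since $\delta(s)\to0$, we obtain

$$
\sum_{s\ge1}|E\gamma_s|\le n\delta(0)+2n\sum_{j\ge0}\delta(2^jn).
$$

The event $\{T=t\}$ depends only on the first $t$ cells. Given this event, the chain is stationary from time $t$ on, by Proposition 5.1. Antisymmetry and reversibility then give $E[\gamma_s;\,T<s]=0$. Because $E[T\lg M_T]<\infty$, we may interchange sum and expectation to get

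$$
E\Gamma_T=\sum_sE[\gamma_s;\,T\ge s]=\sum_sE\gamma_s.
$$

Since $\delta(0)\le1$, this proves (5.2). □

*Proof of Theorem 5.2.* Exactness, interruptibility and the time bound follow from Proposition 5.1. The algorithm stores three configurations, $O(1)$ counters and the register. All rounds pass through initial parts of the same sequence $(\zeta_s)$. The space bound therefore follows from (3.2) at $t=T$, Lemma 5.3, $ED\le4n+1$ and $E\log T\le\log ET$.

Since $\mathbf P^s(\hat0,\cdot)\ge(1-\operatorname{sep}(s))\pi$, we have $\delta(s)\le\operatorname{sep}(s)\le1$. At most $1+\lg(\tau/n)$ indices $j$ satisfy $2^jn<\tau$. The other terms of $\sum_j\delta(2^jn)$ total at most $\sum_{i\ge0}e^{-2^i}<1$. This gives the bound on $\lambda$. □

**Example 5.4.** For the uniform distribution on the order ideals of an $n$-element poset, $\pi(\hat0)\ge2^{-n}$, so $\lambda\le2$. Next consider the Ising model

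$$
\pi(x)\propto\exp\Big(\sum_{\{v,w\}}J_{vw}x_vx_w+\sum_vh_vx_v\Big),\qquad J_{vw}\ge0.
$$

The interaction term is maximized at $\hat0$, so $\pi(\hat0)\ge2^{-n}\exp(-2\sum_v|h_v|)$. Thus $\lambda=O(1)$ for bounded fields, whatever the couplings, and $\lambda\le2$ in zero field.

**Remark 5.5.** If $p_*\le p_v(x)\le1-p_*$ for a constant $p_*>0$, the space bound holds surely. Indeed, the proof of Lemma 3.4(b) then gives $\Gamma_s-\Gamma_q\le n\lg(1/p_*)+3n/p_*$ for all $q\le s$. By Lemma 3.3, a round of length $t$ never uses more than $O(n+\log t)$ bits.

## 6. A fine-tuned algorithm for large $\lambda$

### 6.1. Checkpoints

We use Griewank's schedule [8] and recall its short proof.

**Lemma 6.1.** *Let $z_0$ be given, and let $z_i=\psi(z_{i-1})$ for $0<i<K$. If $K\le\binom{c+r}{r}$, then $z_{K-1},\dots,z_0$ can be listed in this order while storing at most $c+2$ terms and computing each $z_i$ from $z_{i-1}$ at most $r$ times.*

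*Proof.* We keep $z_0$, a working copy and $c$ checkpoints, and use induction on $c+r$. The case $K=1$ is trivial, so assume $c,r\ge1$. Put $K_1=\binom{c+r-1}{r-1}$. If $K\le K_1$, use the parameters $(c,r-1)$.

Otherwise compute and store $z_{K_1}$. By Pascal's rule, $K-K_1\le\binom{c-1+r}{r}$, so the terms from $z_{K_1}$ on can be listed with parameters $(c-1,r)$. Release the checkpoint and list the remaining terms with parameters $(c,r-1)$. □

This recursion makes $O(K)$ copies and $O(rK)$ calls. Each call updates one binomial coefficient in $O(1)$ operations, and $O(1)$ integers are kept per checkpoint. For the least admissible $c$ these integers have $O(\log(2rK))$ bits.

### 6.2. Algorithm UNDO$(r)$

Modify the forward run by emptying the register after step $s$ whenever

$$
|\zeta_s|>3b_s+11n+5\lg(s+1). \tag{6.1}
$$

Let $s_1<s_2<\cdots$ be the times at which this happens, and let $s_0=0$. These times do not depend on the round. They cut a run of length $t$ into *legs*. Given the cells, each pair $z_i=(s_i,X_{s_i})$ determines the next.

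In each round, first run forward to find $X_t$ and the number of legs. Then list the starting points of the legs in reverse order by Lemma 6.1, with the given $r$ and as few checkpoints as the lemma allows. When a starting point is listed, run its leg forward from an empty register, omitting the final emptying. Then undo the leg, updating $y$ as in step 2 of Algorithm UNDO. The acceptance rule is unchanged.

**Theorem 6.2.** *Consider an RSU chain with $\log\tau=O(n)$, and let $1\le r\le n$. Algorithm UNDO$(r)$ run from a tape is an interruptible perfect sampler with expected time $O(r\tau)$. Its expected space is $O(cn)$ for every integer $c\ge1$ with $\binom{c+r}{r}\ge\lambda$.*

*Proof.* By Lemma 3.2, emptying the register does not change the joint law of the labels, the states and the $W_s$. So Lemma 3.4, Proposition 5.1 and Lemma 5.3 still hold.

*Time.* A round of length $t$ makes at most $(r+3)t$ steps. The tape head advances only during forward steps, so rewinding costs no more than these do. The register gains $O(\log t)$ digits per step, so each completed leg has $\Omega(n/\log t)$ steps. Copying a checkpoint takes $O(1+n/\log t)$ word operations, and all copying therefore costs $O(t+n)=O(t)$.

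Pad each round to a fixed multiple of $rt$ operations. The running time is then a function of $T$, with mean $O(r\tau)$.

*Number of legs.* Let $K$ be the number of legs in the last round. Earlier rounds have no more. By (6.1) and Lemma 3.3, for $1\le i<K$ there is $q\in[s_{i-1},s_i]$ with

$$
\Gamma_{s_i}-\Gamma_q\ge5n+5\lg(s_i+1).
$$

Also $\Gamma_q-\Gamma_{s_{i-1}}\ge-D-3\lg(s_i+1)$. Put $\Delta:=2^{D-4n}$, so that $E\Delta\le2$. Adding the two inequalities gives

$$
\Gamma_{s_i}-\Gamma_{s_{i-1}}\ge n-\lg\frac{\Delta}{(s_i+1)^2}\ge n-\frac{\Delta}{(s_i+1)^2}.
$$

The $s_i$ are distinct positive integers, so summing over $i$ yields

$$
n(K-1)\le\Gamma_{s_{K-1}}+\Delta\le\Gamma_T+D+3\lg(T+1)+\Delta.
$$

By Lemma 5.3 and the assumption $\log\tau=O(n)$, we conclude that $EK=O(\lambda)$.

*Space.* Let $\kappa$ be the least nonnegative integer with $\binom{\kappa+r}{r}\ge K$. The function $\beta(a)=\binom{a+r}{r}-1$ is convex for $a\ge0$ and vanishes at $0$. Hence $\beta(jc)\ge j\beta(c)$ for integers $j\ge1$. Moreover, $\beta(c)\ge\max\{1,\lambda-1\}\ge\lambda/2$. It follows that $\kappa\le c\lceil2K/\lambda\rceil$, so $E\kappa=O(c)$.

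The register and each checkpoint take $O(n+\log T)$ bits. On $\{T\le\tau^2\}$ the total space is therefore $O((1+\kappa)n)$. On the complement it is $O(nT^2)$, since $\kappa\le K\le T$. This contributes $O(n)$ to the mean, because

$$
E[T^2;\,T>\tau^2]\le ET^4/\tau^4=O(1).\qquad\square
$$

### 6.3. Seeded generators

**Proposition 6.3.** *Suppose $\tau\le n^\alpha$ for a constant $\alpha$. Then Theorems 5.2 and 6.2 also hold in the seeded generator model, with constants depending on $\alpha$. The generator need not be invertible.*

*Proof.* Forward passes start from the initial seed or from a seed saved with a checkpoint. The backward steps of a round request cells $t,t-1,\dots,1$, once each. Supply these by a separate application of Lemma 6.1 to the sequence of seeds, with $r'=\lceil4\lg t/\lg n\rceil$. At most $c'=r'\lceil n^{1/4}\rceil$ checkpoints are needed, since

$$
\binom{c'+r'}{r'}\ge(c'/r')^{r'}\ge t.
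$$

The extra time, padded to depend only on $t$, is $O(r't)$. The extra space is $O(c'(\sqrt n+\log t))$. By the moment bounds on $T$, the expected extra time over the whole run is $O(\tau)$ and the expected extra space is $O(n^{3/4}\log^2n)=O(n)$. □

**Corollary 6.4.** *Fix $\alpha$ and $0<\varepsilon<1$. For every RSU chain with $\tau\le n^\alpha$, and with either source of randomness, interruptible perfect sampling is possible within each of the following pairs of expected (time, space) bounds:*

$$
\big(O(\tau),\,O(n\log^{\varepsilon}n)\big),\qquad
\big(O(\tau\log\log n),\,O(n\log\log n)\big),\qquad
\big(O(\tau\log^{\varepsilon}n),\,O(n)\big).
$$

*If also $\pi(\hat0)\ge e^{-O(n)}$, then $\big(O(\tau),O(n)\big)$ is attained.*

*Proof.* Theorem 5.2 gives $\lambda=O(\log n)$. Apply Theorem 6.2 with $r=\lceil1/\varepsilon\rceil$, $r=\lceil\lg\lg n\rceil$ and $r=\lceil(\lg n)^\varepsilon\rceil$ in turn, using $\binom{c+r}{r}\ge\max\{(c/r)^r,(r/c)^c\}$. The last assertion is Theorem 5.2 with $\lambda=O(1)$. Proposition 6.3 covers the generator. □

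## 7. Comparison of algorithms

### 7.1. The logarithm in coupling from the past

The comparison in [4], Section 11.2, is between upper bounds only. The following example shows that coupling from the past can really be slower than Algorithm UNDO by a factor of order $\log n$.

Consider the critical Curie–Weiss model, $\pi(x)\propto\exp(n\bar x^2/2)$, where $\bar x=n^{-1}\sum_vx_v$. Here $\lambda\le2$. The variation mixing time of its RSU chain is $\Theta(n^{3/2})$ ([10], Theorem 2), so $\tau=\Theta(n^{3/2})$.

**Proposition 7.1.** *For this model there is $a>0$ such that, for all large $n$, the trajectories from $\hat0$ and $\hat1$ coupled by the maps $f_v$ are still distinct at time $\lfloor an^{3/2}\ln n\rfloor$ with probability at least $1/4$.*

*Proof.* By Stirling's formula, $2^{-n}\binom{n}{n(1+m)/2}e^{nm^2/2}$ is of order $n^{-1/2}e^{-\Theta(nm^4)}$ for $|m|\le1/2$, and is exponentially small otherwise. Hence $E_\pi\bar x^2=O(n^{-1/2})$, and $\pi(\bar x\ge n^{-1/4})\ge\rho$ for a constant $\rho>0$.

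Draw $X_0$ from $\pi(\cdot\mid\bar x\le-n^{-1/4})$ and $Y_0$ from $\pi(\cdot\mid\bar x\ge n^{-1/4})$. Place the plus spins of both on initial segments of one random ordering of the sites, so that $X_0\le Y_0$. Run both chains with the same maps. They stay between the two extreme trajectories, so it suffices to show that they do not meet.

At all times their laws are at most $\pi/\rho$. Thus $\mu_s:=\max\{|\bar X_s|,|\bar Y_s|\}$ satisfies $E\mu_s^2=O(n^{-1/2})$. The number $L_s$ of disagreements starts from $L_0\ge n^{3/4}$.

We have $p_v(x)=\frac12[1+\tanh(\bar x-x_v/n)]$ and $1-z^2\le\tanh'z\le1$. So $p_v(Y_s)-p_v(X_s)$ is $n^{-1}$ times the number of disagreements off $v$, multiplied by a factor between $1-(\mu_s+1/n)^2$ and $1$. Averaging over $v$, and conditioning on the past $\mathcal F_s$, we get

$$
E[L_{s+1}-L_s\mid\mathcal F_s]\ge-\frac{L_s}n\Big(\mu_s^2+\frac4n\Big),\qquad 
E[(L_{s+1}-L_s)^2\mid\mathcal F_s]\le\frac{2L_s}n.
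$$

Let $\sigma$ be the first time that $L_s\le\sqrt n$. Recall that $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Before $\sigma$, the conditional drift of $\ln L_s$ is therefore at least $-n^{-1}(\mu_s^2+4/n+2/\sqrt n)$. Hence, for a constant $C$,

$$
\tfrac34\ln n-Ctn^{-3/2}\le E\ln L_{t\wedge\sigma}\le\tfrac12\ln n+\tfrac12P(\sigma>t)\ln n.
$$

Take $a=1/(8C)$. □

Forward and backward coalescence times have the same law [14]. With this coupling, both ordinary and read-once coupling from the past therefore take expected time $\Omega(\tau\log n)$ on this model.

### 7.2. Summary

*Performance.* The table gives expected costs for RSU chains with polynomial $\tau$.

| Algorithm | Systems | Time | Space | Interruptible |
|---|---|---|---|---|
| Coupling from the past [14, 17] | all | $O(\tau\log n)$ | $O(n)$ | no |
| Fill [4], Theorem 10.2 | all | $O(\tau\log n)$ | $O(n\log n)$ | yes |
| UNDO | $\lambda=O(1)$ | $O(\tau)$ | $O(n)$ | yes |
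| UNDO$(r)$ | all | $O(\tau)$ | $O(n\log^\varepsilon n)$ | yes |
| UNDO$(r)$ | all | $O(\tau\log\log n)$ | $O(n\log\log n)$ | yes |
| UNDO$(r)$ | all | $O(\tau\log^\varepsilon n)$ | $O(n)$ | yes |

*Applicability.* Like Fill's low-memory algorithm, and unlike the algorithm of [17], ours read their random numbers more than once. They also use the numerical values of the transition probabilities, which a Gibbs sampler computes in any case.

*What remains open.* We have not shown that time $O(\tau)$ and space $O(n)$ can be attained together for every attractive system. Along any family with polynomial $\tau$ where this fails, $\lambda$ must be unbounded. The all-minus state must then be superexponentially unlikely, and the spin density must also relax slowly enough to make the series in (1.1) unbounded.
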